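\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Deadlock-Free Composition of Subtask Controllers:\\ A Threshold at Rank Three and an Exponential Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reactive robot controllers are often assembled by adding one controller per subtask. The Lyapunov analysis of RMPflow shows when such a sum is stable, but the robot may still stop short of its goal. We prove that these deadlocks are not inherent in additive composition. Consider a fully actuated robot with a bounded configuration set, and finitely many reach and avoid subtasks whose task maps have rank at least three. The obstacles may overlap and have any shape, provided that their boundaries are smooth and in general position. We construct one potential per subtask and one always-active posture potential with the following property. For \emph{every subset} of the subtasks, RMPflow is safe and fulfills the whole subset from almost every state from which this is possible. Once a resolution is fixed, each potential can be designed without knowledge of the other subtasks. We also prove three limits. Task maps of rank two do not suffice in general. Independent design is impossible without a resolution. Finally, in certain three-dimensional mazes, every design with bounded subtask forces is exponentially slow from some initial state and can be trapped by an exponentially small bias force.
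\end{abstract}

\section{Introduction}

A robot is rarely given a single objective. An arm may have to bring its hand to a target while each link avoids several obstacles, and the list of objectives changes from one job to the next. It is therefore attractive to keep a library with one controller per subtask, and to combine those that the current job requires.

The classical way to do so is to add artificial potentials~\cite{khatib}. Riemannian Motion Policies (RMPs)~\cite{rmp} and RMPflow~\cite{rmpflow} extend this idea to second-order controllers on different task spaces. Li, Cheng, Boots, and Egerstedt~\cite{li} proved that RMPflow is stable whenever each subtask controller satisfies a Control Lyapunov Function (CLF) constraint. Their guarantee is convergence to the critical set of the sum of the subtask potentials. This set can contain local minima at which the task is unfinished. Such deadlocks have long been counted among the inherent limitations of potential fields~\cite{koren}.

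Navigation functions remove the unwanted minima. Koditschek and Rimon~\cite{kr90} showed that one exists on every compact connected manifold with boundary, but it is built for one particular free space. Constructions that split into one term per obstacle, after taking a logarithm, are known for disjoint balls~\cite{kr90} and for disjoint convex obstacles under curvature conditions~\cite{paternain}. Other shapes are handled by a change of coordinates that depends on the obstacles present~\cite{rk92,loizou}. Cowan~\cite{cowan} composes navigation functions on the factors of a Cartesian product, where the subtasks share no coordinates.

Other methods change the way controllers are combined. One can switch between local policies according to a plan~\cite{conner}, encode obstacles in metrics instead of potentials~\cite{bylard}, or adapt priorities online~\cite{mengers}. These works do not determine whether a fixed additive library can solve all combinations of general subtasks.

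There is reason to doubt that it can. A sum of potentials is an affine function of the bits that record which subtasks are active, whereas the correct route depends on the connectivity of the free space. The weakness of such models is familiar from perceptrons~\cite{minsky} and from potential heuristics in discrete planning~\cite{seipp}. This paper addresses two questions:
\begin{itemize}
\item Can $K$ fixed subtask controllers solve all $2^K$ combinations of the subtasks without deadlock?
\item Can they be designed independently, and at what cost?
\end{itemize}

Theorem~\ref{thm:main} answers the first question positively. It assumes a bounded configuration set, smooth obstacle boundaries in general position, and task maps of rank at least three, and it uses one posture potential that is always active. It needs no convexity, disjointness, or restriction on topology. The resulting controller is smooth and time-invariant, and it has no internal state. The idea is to let the position of the robot in a network of thin trenches serve as memory. By descending these trenches, the robot first reads off which subtasks are active and then follows a route for that combination. Theorem~\ref{thm:indep} shows that, at a prescribed resolution, each potential need only depend on its own subtask.

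Section~\ref{sec:limits} shows that neither the rank condition nor the resolution can be dropped. It also proves an unconditional exponential lower bound, for a point robot in mazes in which planning is easy. Our positive results are thus existence theorems. The potentials act at long range and contain exponentially many trenches, and we do not propose them as a practical algorithm.

\section{Background}

We recall the stability theory of RMPflow and then define the property that we study. Smooth means $C^\infty$.

\subsection{RMPflow with CLF Constraints}

The robot has configuration $\q\in\R^d$, and its acceleration is controlled directly. Leaf $k\in\{0,\dots,K\}$, where $K\ge1$, has a smooth task map $\z_k=\psi_k(\q)\in\R^{m_k}$ with Jacobian $\J_k$. Leaf $0$ is the \emph{posture leaf}, and $\psi_0$ is the identity. For $S\subseteq\{1,\dots,K\}$, the active leaves are those in $S^+=S\cup\{0\}$.

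Each leaf has a force $\f_k$, a potential $\Phi_k(\z_k)$, and a smooth symmetric metric $\G_k(\z_k,\dot\z_k)\succeq0$ with columns $\mathbf g_{k,i}$. Its energy and inertia are
\begin{align*}
V_k&=\tfrac12\dot\z_k^\top\G_k\dot\z_k+\Phi_k,\\
\M_k&=\G_k+\tfrac12\textstyle\sum_i\dot z_{k,i}\,\partial_{\dot\z_k}\mathbf g_{k,i}.
\end{align*}
RMPflow~\cite{rmpflow} solves $\M_{\mathtt r}\ddot\q=\f_{\mathtt r}$, where
\begin{align*}
\M_{\mathtt r}&=\textstyle\sum_{k\in S^+}\J_k^\top\M_k\J_k,\\
\f_{\mathtt r}&=\textstyle\sum_{k\in S^+}\J_k^\top(\f_k-\M_k\dot\J_k\dot\q).
\end{align*}
The CLF constraint of~\cite{li} can be written as
\begin{equation}\label{eq:clf}
\dot\z_k^\top(\f_k+\nabla_{\z_k}V_k)\le-\alpha_k(\|\dot\z_k\|),\qquad \alpha_k\ge0.
\end{equation}
By the induction lemma of~\cite[Sec.~III]{li}, the total energy $V=\sum_{k\in S^+}V_k$ then satisfies $\dot V\le-\sum_{k\in S^+}\alpha_k(\|\dot\z_k\|)$.

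We call the leaf controllers \emph{admissible} if they satisfy~\eqref{eq:clf}, $\f_k=-\nabla\Phi_k$ at rest, $\M_{\mathtt r}$ is nonsingular, and for some $\kappa>0$ we have $\G_0\succeq\kappa\I$ and $\alpha_0(s)\ge\kappa s^2$. For any potentials, $\G_k=\I$ and $\f_k=-\nabla\Phi_k-\dot\z_k$ is an admissible choice. Admissible controllers give
\begin{equation}\label{eq:energy}
\dot V\le-\kappa\|\dot\q\|^2,\qquad V\ge\Phi^S+\tfrac\kappa2\|\dot\q\|^2,
\end{equation}
where $\Phi^S=\sum_{k\in S^+}\Phi_k\circ\psi_k$ is the composed potential.

\subsection{Subtasks, Libraries, and Deadlocks}

Subtask $k$ consists of a safe set $U_k=\{c_k>0\}$, with $c_k$ smooth on $\R^{m_k}$, and an open goal set $R_k\subseteq\R^{m_k}$. Either set may be the whole task space, except that $\{c_0\ge0\}$ is assumed compact. The free space and goal set of $S$ are
\[
\FF_S=\bigcap_{k\in S^+}\psi_k^{-1}(U_k),\quad
\GG_S=\FF_S\cap\bigcap_{k\in S^+}\psi_k^{-1}(R_k).
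\]
The \emph{solvable set} $\WW_S$ is the union of the connected components of $\FF_S$ that meet $\GG_S$. No controller can fulfill $S$ from outside $\WW_S$.

Write $\bar c_k=c_k\circ\psi_k$. The problem is \emph{regular} if, at each point of $\{c_0\ge0\}$, those $\bar c_k$ that vanish have linearly independent gradients. By Sard's theorem, this holds after adding generic small constants to the $c_k$.

A \emph{library} is a choice of smooth potentials $\Phi_k:U_k\to\R$, $0\le k\le K$, that are bounded below and tend to $+\infty$ at $\partial U_k$. The sublevel sets of $\Phi^S$ are then compact subsets of $\FF_S$. A \emph{deadlock} is a local minimum of some $\Phi^S$ in $\WW_S\setminus\GG_S$. A library without deadlocks is \emph{complete}.

Every deadlock is an equilibrium. By~\eqref{eq:energy}, a strict local minimum also confines an open set of states, whichever admissible controllers are used. So the freedom to choose nominal controllers in~\cite{li} cannot remove it. In the other direction we have the following standard fact, which goes back to~\cite{kod89}.

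\begin{proposition}\label{prop:lift}
Suppose that $\Phi^S$ has finitely many critical points, all nondegenerate, and that the controllers are admissible, smooth, and time-invariant. Then every trajectory starting in $\FF_S\times\R^d$ stays in this set, and almost every one converges to rest at a local minimum of $\Phi^S$.
\end{proposition}
\begin{proof}
By~\eqref{eq:energy} and LaSalle's principle, every trajectory stays in a compact set and converges to rest at a critical point. Along the linearization at such a point, the quadratic part of $V$ decays at rate at least $\kappa\|\dot\q\|^2$. A constant or periodic solution of the linearization therefore has zero velocity, and it vanishes because the Hessian is nonsingular. Hence the equilibrium is hyperbolic. If it is not a minimum, there are nearby states of lower energy, which cannot converge to it. Its stable manifold then has positive codimension, and so has measure zero.
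\end{proof}

\section{The Completeness of RMPflow}

In this section we construct a complete library. We need an analytic lemma, which reduces the design to functions on curves, and a combinatorial lemma, which tells us how to connect the curves.

\subsection{A Trench Lemma}

A \emph{weak minimum} is a critical point with positive semidefinite Hessian. This notion does not depend on coordinates. We will remove weak minima by digging thin trenches, in the spirit of the cancellation of critical points in Morse theory~\cite{milnor}. The difficulty here is that each trench changes all $2^K$ composed potentials at once.

Let $\gamma$ be a smooth embedded compact arc, with tubular coordinates $(t,y)$, $y\in\R^{d-1}$, in which $\gamma(t)=(t,0)$. Let $h(t)\ge0$ be smooth and vanish near both ends. The \emph{trench} of depth $h$ and width $\eps$ is
\[
D_\eps(t,y)=h(t)\,\beta(\|y\|/\eps),
\]
where $\beta(\rho)=\exp(1-1/(1-\rho^2))$ for $\rho<1$ and $\beta=0$ otherwise. Note that $\beta'<0$ on $(0,1)$. As $\rho\uparrow1$, we have $\beta''>0$, $\beta'/\beta''\to0$, and $\beta/\beta'\to0$. For a function $\varphi$, we call $\ell=\varphi\circ\gamma-h$ the \emph{floor} of the trench.

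\begin{lemma}\label{lem:trench}
Let $\varphi$ be smooth near $\gamma(t^*)$, and suppose that $\gamma(t^*)$ is not a degenerate weak minimum of $\varphi$. Let $(t_n,y_n)$ be weak minima of $\varphi-D_{\eps_n}$, with $\|y_n\|\le\eps_n\to0$ and $t_n\to t^*$. Then $\ell'(t^*)=0$. If $h(t^*)>0$, then also $\ell''(t^*)\ge0$.
\end{lemma}
\begin{proof}
Passing to a subsequence, let $\rho_n=\|y_n\|/\eps_n\to\rho^*$. Write $y_n=\|y_n\|e_n$ with $\|e_n\|=1$. At $(t_n,y_n)$,
\begin{equation}\label{eq:crit}
\partial_t\varphi=h'\beta(\rho_n),\qquad
\nabla_y\varphi=h\,\beta'(\rho_n)\,e_n/\eps_n.
\end{equation}
If $h(t^*)=0$, then $h'(t^*)=0$, and the first equation gives $\ell'(t^*)=0$.

Assume $h(t^*)>0$. The second equation gives $\beta'(\rho^*)=0$, so $\rho^*\in\{0,1\}$. If $\rho^*=0$, both claims follow by taking limits in the first equation and in $\partial_t^2\varphi-h''\beta(\rho_n)\ge0$.

It remains to exclude $\rho^*=1$. The second derivative of $\varphi-D_{\eps_n}$ in the direction $e_n$ is nonnegative, so $\beta''(\rho_n)/\eps_n^2$ is bounded. Hence $\beta'(\rho_n)/\eps_n^2\to0$ and $\beta(\rho_n)\to0$. At $(t_n,y_n)$ we therefore have $\nabla D_{\eps_n}\to0$ and
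\[
\nabla^2\varphi\succeq\nabla^2D_{\eps_n}
=h\,\beta''(\rho_n)\,\eps_n^{-2}\,e_ne_n^\top+o(1).
\]
Thus $\gamma(t^*)$ is a weak minimum of $\varphi$, and by assumption it is nondegenerate. Put $x_n=(t_n-t^*,y_n)\ne0$. Then $x_n^\top\nabla\varphi>0$ for large $n$. But for large $n$ we also have
\[
x_n^\top\nabla D_{\eps_n}=(t_n-t^*)h'\beta(\rho_n)+h\rho_n\beta'(\rho_n)\le0,
\]
which contradicts~\eqref{eq:crit}.
\end{proof}

\subsection{A Routing Graph}

Assume that the problem is regular. The hypersurfaces $\{\bar c_k=0\}$, $k\ge1$, are called \emph{walls}, and the components of their complement in $U_0$ are called \emph{cells}. Near each point of $\{c_0\ge0\}$, the vanishing $\bar c_k$ are part of a coordinate system. By compactness, the number $N$ of cells is finite. Each cell is contained in $\FF_S$ or disjoint from it.

Two cells are \emph{adjacent} if they are joined by an arc in $U_0$ that crosses one wall, once and transversally, and meets no other. A generic path shows that any two cells in a component of $\FF_S$ are joined by a chain of adjacent cells in $\FF_S$.

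In each component of each $\FF_S$, select one cell, choosing one that meets $\GG_S$ if the component does. For a cell $i\subseteq\FF_S$, let $r(i,S)\le N-1$ be the number of steps in a shortest chain in $\FF_S$ from $i$ to the selected cell. Put $r(i,S)=0$ for the other cells.

The \emph{nodes} of the routing graph are the pairs $v=(i,w)$, where $i$ is a cell and $w$ is a binary word of length $|w|\le K$. We write $\star$ for the empty word and identify words of length $K$ with subsets. For $|w|<K$, put $r(i,w)=N+K-|w|$. When the active set is $T$, the \emph{height} of $v$ is
\[
L_v(T)=r(i,w)+(N+K+1)\sum_{k\le|w|}\bigl|w_k-[k\in T]\bigr|.
\]
This is an affine function of the indicators $[k\in T]$. Each node has two successors $v^-$ and $v^+$:
\begin{enumerate}
\item A \emph{reading node} has $|w|<K$. Its successors are $(i,w0)$ and $(i,w1)$.
\item A \emph{transfer node} is $(i,S)$ with $r(i,S)>0$. Here $v^-=(i,\star)$ and $v^+=(j,S)$, where $j$ is the next cell on a shortest chain.
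\item A \emph{final node for $S$} is $(i,S)$ with $r(i,S)=0$. Here $v^-=v^+=(i,\star)$.
\end{enumerate}

\begin{lemma}\label{lem:graph}
The two differences $L_{v^\pm}(T)-L_v(T)$ are nonzero integers. Both are positive if and only if $v$ is a final node for $T$. If $v=(i,S)$ and $T\ne S$, then $L_{v^-}(T)<L_v(T)$.
\end{lemma}
\begin{proof}
Appending a bit lowers $r$ by an amount between $1$ and $N+1$. The correct bit adds no penalty, and the wrong bit adds $N+K+1$. So a reading node has one lower and one higher successor. Next, $L_{(i,\star)}=N+K$, while $L_{(i,S)}(T)$ is at most $N-1$ for $T=S$ and at least $N+K+1$ otherwise. Finally, $L_{v^+}=L_v-1$ at a transfer node.
\end{proof}

\subsection{Global Convergence Properties}

We now realize the routing graph by potentials on the task spaces.

\begin{theorem}\label{thm:main}
Suppose that the problem is regular and that every task map has rank at least three throughout $U_0$. Then there is a library with the following properties for every $S\subseteq\{1,\dots,K\}$. The function $\Phi^S$ has finitely many critical points, all nondegenerate. It has exactly one local minimum in each component of $\FF_S$, and this minimum lies in $\GG_S$ whenever the component meets $\GG_S$.
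\end{theorem}

\begin{proof}
Each node will become an arc, called a \emph{switch}, that drains from its midpoint toward one of two sinks. Each sink will be drained by a \emph{pipe} to the midpoint of the next switch.

\emph{Step 1: Profiles of the switches.} For a node $v$, let $P_v(\cdot,T)$ be the piecewise linear function on $[-4,4]$ with the values
\[
\begin{array}{c|cccc}
t&0&\pm2&\pm3&\pm4\\ \hline
P_v&L_v&L_{v^\pm}+\frac14&L_{v^\pm}+\frac18&L_{v^\pm}+\frac14
\end{array}
\]
A transfer node $(i,S)$ crosses a wall $k$. We have $k\notin S$, because both cells lie in $\FF_S$. For such a node we add the knot
\[
P_v(1,T)=L_v(T)-\tfrac12+[k\in T].
\]
By Lemma~\ref{lem:graph}, all slopes are nonzero. The local minima are $t=\pm3$, together with $t=0$ when $v$ is final for $T$. The extra knot creates no further minimum: it is higher than the knot at $2$, and $k\in T$ implies $T\ne S$, so that $v^-$ is lower than $v$.

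Extend $P_v$ linearly beyond $\pm4$. Convolve it with an even mollifier that is positive exactly on $(-\eta,\eta)$, where $\eta<\frac14$. The result has the form
\[
p_v(t,T)=p_{v,0}(t)+\textstyle\sum_{k\in T}p_{v,k}(t).
\]
Near a knot, $p_v''$ is the jump in slope times the mollifier. So all critical points are nondegenerate, and by symmetry the minima do not move. For $k\ge1$, the function $p_{v,k}$ is constant near $\pm3$, where it equals the $k$th coefficient of $L_{v^\pm}$. Choose $\eta$ so small that each $p_{v,k}(0)$, $0\le k\le K$, differs from the corresponding coefficient of $L_v$ by less than $\tau=1/(8K+8)$.

If $v$ crosses wall $k$ and $k\in T$, then $p_v(\cdot,T)$ has a maximum near $1$. Its location $t_c$ is the same for all such $T$.

\emph{Step 2: Placing the arcs.} For $v=(i,w)$, choose a switch $\sigma_v:[-4,4]\to U_0$. It lies in cell $i$, except that the switch of a transfer node passes transversally into cell $j$ at $t=t_c$. Call $\sigma_v(0)$ the \emph{inlet} and $\sigma_v(\pm3)$ the \emph{sinks}. If $v$ is final for $S$ and its cell meets $\GG_S$, place its inlet in $\GG_S$. Join each sink $\sigma_v(\pm3)$ to the inlet of $v^\pm$ by a pipe, that is, a smooth embedded arc inside their common cell.

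We choose these arcs so that every $\psi_k$ is injective on their union and is an immersion on each switch and on the interior of each pipe. This is where the rank assumption enters. A coincidence $\psi_k(\gamma(s))=\psi_k(\tilde\gamma(t))$ imposes at least three independent conditions and has two free parameters. The equation $\J_k\gamma'(s)=0$ imposes at least three conditions and has one. By the multijet transversality theorem~\cite{gg}, generic switches avoid both. So do generic pipes with the prescribed endpoints.

\emph{Step 3: The subtask potentials.} For $k\ge1$, the images of the switches are disjoint embedded arcs in $\R^{m_k}$. Hence there is a compactly supported smooth function $\chi_k$ with
\[
\chi_k\circ\psi_k\circ\sigma_v=p_{v,k}\quad\text{for all }v,
\]
which is constant near the image of each sink. Its values at the two ends of a pipe differ by less than $\tau$. By changing $\chi_k$ near the image of a compact interior part of each pipe, we make its total variation along that pipe less than $\tau$. This affects no other arc.

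Call a point \emph{designated for $T$} if it is a sink or the inlet of a final node for $T$. Choose a smooth $\chi_0$ on $\R^d$ with $\chi_0\circ\sigma_v=p_{v,0}$, such that
\begin{equation}\label{eq:normal}
\textstyle\sum_{k\in T^+}\chi_k\circ\psi_k=p_v(t,T)+\|y\|^2
\end{equation}
in tubular coordinates near each point designated for $T$. At an inlet this is required for only one $T$. At a sink the requirements agree for all $T$, since the other $\chi_k$ are locally constant.

Let $b:(0,\infty)\to[0,\infty)$ be smooth and nonincreasing, with $b(s)=1/s$ near $0$ and $b(s)=0$ for $s\ge s_0$. Set
\[
\Phi_k=\chi_k+b\circ c_k,\qquad 0\le k\le K.
\]
For small $s_0$, the barrier terms vanish near all arcs, except close to the wall crossings. There, for $T$ containing the crossed wall, both $p_v$ and the barrier increase toward the crossing. So all critical points of $\Phi^T\circ\sigma_v$ are nondegenerate, and its minima are exactly the designated points in $\FF_T$.

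For an arc $\gamma$ inside a cell $i$, define its \emph{worst slope}
\[
g_\gamma(t)=\max_{T:\,i\subseteq\FF_T}(\Phi^T\circ\gamma)'(t).
\]
Along a pipe, $\chi_0$ drops by more than $\frac18-\tau$, and each other $\chi_k$ has variation less than $\tau$. Therefore every pipe satisfies
\begin{equation}\label{eq:pipe}
\textstyle\int g_\gamma\,dt<-\frac18+(K+1)\tau=0.
\end{equation}

The potentials $\Phi_1,\dots,\Phi_K$ are now fixed. From here on we only add smooth functions to $\Phi_0$, keeping the same notation.

The critical set of each $\Phi^T$ is compact. Indeed, at a boundary point of $\FF_T$, regularity gives a direction that increases all vanishing $\bar c_k$. The derivative of $\Phi^T$ in that direction tends to $-\infty$ as the point is approached. This argument is uniform under $C^1$-bounded additions to $\Phi_0$.

Fix small closed balls around the designated points, in which each $\Phi^T$ has no weak minima other than its designated ones. Let $\zeta\ge0$ be smooth and vanish exactly on these balls. Add $\zeta(\q)(a_0+\mathbf a^\top\q)$ to $\Phi_0$, with $(a_0,\mathbf a)$ small and generic. By parametric transversality, the critical points of every $\Phi^T$ outside the balls become nondegenerate and lie off the walls. Inequality~\eqref{eq:pipe} and the stated properties of $\Phi^T\circ\sigma_v$ persist.

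Each $\Phi^T$ now has finitely many weak minima, all nondegenerate. Those on the switches are the designated points. We call the others \emph{strays}, and move the pipes slightly to avoid them.

\emph{Step 4: Digging the switches.} Give each stray a pipe of its own inside its cell $i$. It starts near a sink, where all $\Phi^T$ differ by constants, in a direction in which they decrease. It passes through the stray and ends at the inlet of $(i,\star)$. Since $d\ge3$, we can choose it to meet no other arc before its endpoint.

Subtract from $\Phi_0$ a trench along every switch. Its depth is a constant $H>0$ on $[-\frac72,\frac72]$ and decreases monotonically to zero toward both ends. Since $\Phi^T\circ\sigma_v$ increases strictly toward both ends, the floor has the same critical points as $\Phi^T\circ\sigma_v$, of the same types.

Near a point where a switch meets $\partial\FF_T$, the derivative $\partial_t\Phi^T$ diverges, while $\partial_tD_\eps$ is bounded uniformly in $\eps$. So there are no critical points nearby. Elsewhere Lemma~\ref{lem:trench} applies. It shows that, for small $\eps$, all weak minima in the trenches lie in the neighborhoods where~\eqref{eq:normal} holds. There the new function is
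\[
p_v(t,T)+\|y\|^2-H\beta(\|y\|/\eps).
\]
Its only critical point is the designated one, which is a nondegenerate minimum. Thus, for any $H$ and sufficiently small $\eps$, the weak minima of every $\Phi^T$ are unchanged and remain nondegenerate.

Extend the pipe of each sink a short distance backward through that sink. Parametrize every pipe by $[0,1]$, and let $t_0$ be the time at which it passes its sink or stray. Put $E(t)=\int_0^tg_\gamma$, computed with the new potentials. We claim that, if $H$ is large and then $\eps$ is small,
\begin{equation}\label{eq:drain}
g_\gamma(0)<0,\qquad E(1)<\min_{[0,t_0]}E.
\end{equation}
For a sink, a short enough extension has $g_\gamma<0$ on $[0,t_0)$. The sink and the inlet were both lowered by $H$, so~\eqref{eq:pipe} still gives $E(1)<E(t_0)$. For a stray, thin trenches leave $E$ unchanged on $[0,t_0]$ and lower $E(1)$ by exactly $H$. This proves the claim.

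\emph{Step 5: Digging the pipes.} Fix a pipe. By~\eqref{eq:drain}, for small $\nu>0$ the $C^1$ function $\hat E(t)=E(t)+\nu t$ satisfies $\hat E'(0)<0$ and $\hat E(1)<\min_{[0,t_0]}\hat E$. Choose a regular value of $\hat E$ strictly between these last two numbers. Let $t_1\in(t_0,1)$ be the first time it is attained. Then $\hat E'(t_1)<0$, and
\[
h_0(t)=\hat E(t)-\min_{0\le s\le t}\hat E(s)
\]
is nonnegative and Lipschitz, and vanishes near $0$ and $t_1$. It satisfies $h_0'\ge g_\gamma+\nu$ almost everywhere. Since $g_\gamma$ is continuous, mollifying $h_0$ gives a smooth $h\ge0$ that vanishes near $0$ and $t_1$ and has $h'>g_\gamma$ on $[0,t_1]$.

Subtract from $\Phi_0$ a trench of depth $h$ along $\gamma|_{[0,t_1]}$, and do the same for every pipe. The truncated pipes are disjoint and avoid the inlets, so the same holds for sufficiently thin trenches. For every $T$ whose free space contains the pipe, the floor has strictly negative derivative. By Lemma~\ref{lem:trench}, sufficiently thin trenches contain no weak minimum of any $\Phi^T$.

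All sinks and strays lie in these trenches. Hence the remaining weak minima of $\Phi^T$ are exactly the inlets in $\FF_T$ of the final nodes for $T$. There is one in each component, it is nondegenerate, and it lies in $\GG_T$ if the component meets $\GG_T$.

Finally, add a small generic linear function to $\Phi_0$. This makes all critical points of all $\Phi^T$ nondegenerate, and hence finite in number. By compactness, the weak minima stay close to the previous ones, and there is exactly one near each. Since $\GG_T$ is open, the proof is complete.
\end{proof}

Proposition~\ref{prop:lift} turns this into a guarantee for the robot.

\begin{corollary}\label{cor:conv}
Use the library of Theorem~\ref{thm:main} with any smooth, time-invariant, admissible controllers. For every $S$, RMPflow keeps the robot in $\FF_S$. From almost every state in $\WW_S\times\R^d$, the robot converges to rest at a point of $\GG_S$.
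\end{corollary}

If $d\ge3$, any task map can be given rank at least three by appending three configuration coordinates. This does not change $\FF_S$ or $\GG_S$. With that enlargement of the task spaces, the theorem covers every regular problem with $d\ge3$, including those with singular kinematics.

\section{Independent Design of Subtask Controllers}

The potentials of Theorem~\ref{thm:main} are designed together. We now show that their designers only need to agree on the robot and on a resolution $\delta>0$.

Fix $U_0$, with $0$ a regular value of $c_0$, and a finite list of task maps of rank at least three on $U_0$. A \emph{specification} is a triple $(\psi,U,R)$, where $\psi$ is on the list and $U,R$ are arbitrary subsets of its task space. Given finitely many specifications, call $\q$ \emph{$\delta$-solvable} if there is a path in $U_0$ from $\q$ such that, for each specification, the $\delta$-neighborhood of its image lies in $U$ and its image ends in $R$.

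\begin{theorem}\label{thm:indep}
For each $\delta>0$, there are a posture potential and a rule that assigns a task-space potential to each specification, depending on that specification alone, with the following property. Take any finite family of specifications. Run RMPflow on the posture potential and the assigned potentials, using repeated leaves only once, with smooth, time-invariant, admissible controllers. From almost every state whose configuration is $\delta$-solvable, the robot stays in every safe set and converges to rest within task-space distance $\delta$ of every goal set.
\end{theorem}
\begin{proof}
For each $\psi$, fix a finite $\delta/4$-net of the compact set $\psi(\{c_0\ge0\})$. For each pair of subsets $A,B$ of the net, define a subtask. Its function $c$ equals $1$ within distance $\delta/4$ of $A$, and equals $-1$ at distance at least $\delta/2$ from $A$. Its goal is the open $\delta/2$-neighborhood of $B$. Add generic small constants to these functions, so that the resulting finite problem is regular, and apply Theorem~\ref{thm:main} once.

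Given $(\psi,U,R)$, let $A$ consist of the net points whose $\delta/2$-ball lies in $U$, and let $B$ consist of those within $\delta/4$ of $R$. Assign the potential of $(\psi,A,B)$. Its safe set is contained in $U$, and contains every point of $\psi(U_0)$ whose $\delta$-ball lies in $U$. Its goal contains $R\cap\psi(U_0)$ and lies within $\delta$ of $R$. So every $\delta$-solvable configuration is solvable for the assigned subtasks, and Corollary~\ref{cor:conv} applies.
\end{proof}

\section{Limits of Composition}\label{sec:limits}

We give three examples, which concern the rank, the resolution, and the cost. The first two use the following observation.

\begin{lemma}\label{lem:exit}
Let the library be complete. Let $Z$ be closed, with $\emptyset\ne Z\cap\FF_S\subseteq\WW_S\setminus\GG_S$, and let $\mu$ be the minimum of $\Phi^S$ on $Z\cap\FF_S$. Then there are paths in $\FF_S$ that start arbitrarily close to $Z\cap\FF_S$, end in $\GG_S$, and satisfy $\Phi^S<\mu$ throughout.
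\end{lemma}
\begin{proof}
A minimizer on $Z\cap\FF_S$ is not a local minimum of $\Phi^S$. So some nearby $\q\in\WW_S$ has $\Phi^S(\q)<\mu$. Since sublevel sets are compact, $\Phi^S$ attains a minimum on the component of the open set $\{\Phi^S<\mu\}$ that contains $\q$. This is a local minimum, so it lies in $\GG_S$.
\end{proof}

\subsection{Planar Task Spaces}

\begin{theorem}\label{thm:plane}
For every $d\ge2$, there is a regular problem with four avoidance subtasks, all using the projection $\R^d\to\R^2$ as task map, that has no complete library.
\end{theorem}
\begin{proof}
Let $(x,y)$ be the first two coordinates. Let $U_0$ be the ball of radius $10$ about the origin, and let $R_0=\{|x|>2\}$. Take
\begin{align*}
U_1&=\{|y-(x^2-1)|<\tfrac14\},& U_3&=\{xy>-2\},\\
U_2&=\{|y+(x^2-1)|<\tfrac14\},& U_4&=\{xy<2\}.
\end{align*}
A small generic change of the constants makes the problem regular and does not affect the argument. The corridors $U_1$ and $U_2$ meet only near $(\pm1,0)$, within $|x|<1.2$. In the range $|x|\le1.2$, both lie in $U_3\cap U_4$. For $S=\{1,3\}$ and $S=\{2,4\}$, the corridor is open to the right and blocked at $x=-2$. For $\{1,4\}$ and $\{2,3\}$, the reverse holds.

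Suppose that a complete library exists. For $p\in\R^2$, let $m_S(p)$ be the infimum of $\Phi^S$ over the configurations that project to $p$. Only $\Phi_0$ depends on the other coordinates, so
\begin{equation}\label{eq:par}
m_{\{1,3\}}+m_{\{2,4\}}=m_{\{1,4\}}+m_{\{2,3\}}\quad\text{on }U_1\cap U_2.
\end{equation}

Apply Lemma~\ref{lem:exit} to $\{1,3\}$ and $\{2,4\}$, with $Z=\{-1.2\le x\le0\}$. The two paths avoid $Z$ and must leave to the right, so their projections both traverse the strip $\frac12\le x\le2$. The corridor $U_1$ is below $U_2$ on the left side of this strip and above it on the right side. Hence the projections intersect at some $p\in U_1\cap U_2$ with $x>0$.

The same argument for $\{1,4\}$ and $\{2,3\}$, with $Z=\{0\le x\le1.2\}$, gives $p'\in U_1\cap U_2$ with $x<0$. By the lemma,
\begin{align*}
m_S(p)&<m_S(p')&&\text{for }S=\{1,3\},\{2,4\},\\
m_S(p)&>m_S(p')&&\text{for }S=\{1,4\},\{2,3\}.
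\end{align*}
This contradicts~\eqref{eq:par}.
\end{proof}

For $d\ge3$, the same problem has a complete library once the four leaves may use a third coordinate. The obstruction therefore lies in the task spaces, and an arbitrary posture potential cannot overcome it.

\subsection{Unknown Resolution}

\begin{proposition}\label{prop:res}
Let $d\ge3$, let all task maps be the identity, and take $U_0$ and $R_0$ as above. Let $U_1=\{x>-1\}$ and $U_2=\{x<1\}$. For any potentials $\Phi_1,\Phi_2$ for these subtasks, there is a third avoidance subtask, forming a regular problem, such that no choice of $\Phi_0,\Phi_3$ gives a complete library.
\end{proposition}
\begin{proof}
The difference $\Theta=\Phi_1-\Phi_2$ is not constant on $U_0\cap U_1\cap U_2$, because $\Phi_1$ diverges at $x=-1$. Choose $p,p'$ in this set with $\Theta(p)<\Theta(p')$. Take an embedded arc in $U_0$ from $\{x<-2\}$ to $\{x>2\}$ that crosses each plane $x=\pm1$ once, transversally, and visits $p$ before $p'$. Let $U_3$ be a smooth tube around it, so thin that its cross-sections $Z,Z'$ at $p,p'$ satisfy $\sup_Z\Theta<\inf_{Z'}\Theta$.

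For a complete library, Lemma~\ref{lem:exit} gives
\[
\min_{Z'}\Phi^{\{1,3\}}<\min_Z\Phi^{\{1,3\}},\quad
\min_Z\Phi^{\{2,3\}}<\min_{Z'}\Phi^{\{2,3\}}.
\]
Since $\Phi^{\{1,3\}}=\Phi^{\{2,3\}}+\Theta$, the second inequality implies the reverse of the first.
\end{proof}

\subsection{An Exponential Lower Bound}

The last example shows that no better construction can make complete libraries uniformly fast or robust. We use a theorem of Forster~\cite{forster}: a real matrix indexed by $a,a'\in\{0,1\}^n$, whose entries are nonzero and have signs $(-1)^{a\cdot a'}$, has rank at least $2^{n/2}$. The parity gadget and the use of exponential weights below are standard devices in complexity theory.

\begin{theorem}\label{thm:exp}
For each $n\ge4$, there is a regular problem in $\R^3$ with $K=4n$ subtasks and identity task maps that has the following property. The set $U_0$ is a maze of unit-radius corridors of total length $O(n)$, with one distinguished corridor away from all obstacles. Take any library with $\|\nabla\Phi_k\|\le\Lambda$ in that corridor for all $k\ge1$, where $\Lambda>0$, and put
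\[
\Delta=12K\Lambda\,2^{-K/16}.
\]
Then there are a set $S$ and a point $\q^*\in\WW_S$ such that, for all admissible controllers, possibly time-varying:
\begin{enumerate}
\item starting at rest at $\q^*$, the robot does not reach $\GG_S$ before time $\kappa/\Delta$;
\item if a suitable constant force of magnitude $2\Delta$ is added to $\f_0$, no trajectory from some neighborhood of $(\q^*,0)$ ever reaches $\GG_S$.
\end{enumerate}
No bound on $\Phi_0$ is assumed.
\end{theorem}
\begin{proof}
The junctions of the maze are $(j,\pi)$, with $0\le j\le n$ and $\pi\in\{0,1\}$. For $j\ge1$ and all bits $\pi,s,s'$, a corridor labeled $(j,s,s')$ joins $(j-1,\pi)$ to $(j,\pi+ss'\bmod2)$. The distinguished corridor is straight and joins $(0,0)$ to $(0,1)$. The goal is a small ball at $(n,0)$. The maze is embedded by repeating one fixed block $n$ times.

For each $j$ and each bit $u$, there are two subtasks. One blocks the corridors $(j,s,s')$ with $s\ne u$, and the other blocks those with $s'\ne u$. The obstacles are disjoint balls that meet the corridor walls transversally.

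For $a,a'\in\{0,1\}^n$, let $S(a,a')$ contain, for each $j$, the first subtask with $u=a_j$ and the second with $u=a_j'$. Exactly the corridors $(j,a_j,a_j')$ and the distinguished one remain open. From the distinguished corridor, the goal is therefore reached through $(0,0)$ if $a\cdot a'$ is even, and through $(0,1)$ if it is odd.

Let $Z_0,Z_1$ be cross-sections of the distinguished corridor at distance $1$, with $Z_\pi$ on the side of $(0,\pi)$. Let $\mu_\pi(a,a')$ be the minimum of $\Phi^{S(a,a')}$ on $Z_\pi$. We claim that some $a,a'$ satisfy
\begin{equation}\label{eq:gap}
(-1)^{a\cdot a'}(\mu_1-\mu_0)\le\Delta.
\end{equation}

Put $m=\lfloor2^{n/4-1}\rfloor\ge2^{n/4-2}$. Cut each $Z_\pi$ into at most $m^2$ nonempty pieces of diameter at most $3/m$. On each piece, replace $\Phi_0$ by its infimum, and every other potential by its value at one fixed point. Since $2n$ subtasks are active, $\mu_\pi$ is within $6n\Lambda/m\le\Delta/2$ of a function of the form
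\[
\tilde\mu_\pi(a,a')=\min_l\,\bigl(A_{\pi l}(a)+B_{\pi l}(a')\bigr),
\]
where $l$ ranges over the pieces. If~\eqref{eq:gap} always fails, then $\tilde\mu_1-\tilde\mu_0$ always has sign $(-1)^{a\cdot a'}$. For large $\lambda$, so does
\[
\sum_l e^{-\lambda A_{0l}(a)}e^{-\lambda B_{0l}(a')}
-\sum_l e^{-\lambda A_{1l}(a)}e^{-\lambda B_{1l}(a')}.
\]
This matrix has rank at most $2m^2<2^{n/2}$, which contradicts Forster's theorem.

Take $S=S(a,a')$ satisfying~\eqref{eq:gap}. Let $\q^*$ minimize $\Phi^S$ on the cross-section farther from the goal. To reach the goal, the robot must cross the other section. If it starts at rest at $\q^*$ and does so at time $t$, then~\eqref{eq:energy} and the Cauchy--Schwarz inequality give
\[
\frac\kappa t\le\kappa\int_0^t\|\dot\q\|^2\le\Delta.
\]
This proves the first statement.

For the second, direct the force along the corridor, away from the goal. This amounts to adding a linear function to $\Phi_0$, and~\eqref{eq:energy} holds for the modified energy. The minimum on the nearer section now exceeds the value at $\q^*$ by at least $\Delta$. States near $(\q^*,0)$ therefore lack the energy to reach that section.
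\end{proof}

\section{Conclusions}

We have studied when the stable composition of~\cite{li} can also be made to finish the task. For regular problems with task maps of rank at least three, a single library solves every solvable combination of subtasks from almost every initial state. At a fixed resolution, its subtask potentials can be designed independently. The first statement fails at rank two, and independent design fails without a resolution.

In three or more task dimensions, the obstacle to additive composition is thus quantitative. With bounded subtask forces, even simple mazes force an exponentially small energy drop along some required route. We have not proved a matching upper bound. It also remains to identify the families of subtasks that admit complete libraries with polynomial travel times.

\begin{thebibliography}{99}

\bibitem{khatib} O. Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' \emph{Int. J. Robotics Research}, vol.~5, no.~1, 1986.

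\bibitem{rmp} N. Ratliff, J. Issac, D. Kappler, S. Birchfield, and D. Fox, ``Riemannian motion policies,'' arXiv:1801.02854, 2018.

\bibitem{rmpflow} C.-A. Cheng, M. Mukadam, J. Issac, S. Birchfield, D. Fox, B. Boots, and N. Ratliff, ``RMPflow: A computational graph for automatic motion policy generation,'' in \emph{Workshop on the Algorithmic Foundations of Robotics}, 2018.

\bibitem{li} A. Li, C.-A. Cheng, B. Boots, and M. Egerstedt, ``Stable, concurrent controller composition for multi-objective robotic tasks,'' in \emph{IEEE Conf. Decision and Control}, 2019. arXiv:1903.12605.

\bibitem{koren} Y. Koren and J. Borenstein, ``Potential field methods and their inherent limitations for mobile robot navigation,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 1991.

\bibitem{kr90} D. E. Koditschek and E. Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Advances in Applied Mathematics}, vol.~11, no.~4, 1990.

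\bibitem{paternain} S. Paternain, D. E. Koditschek, and A. Ribeiro, ``Navigation functions for convex potentials in a space with convex obstacles,'' \emph{IEEE Trans. Automatic Control}, vol.~63, no.~9, 2018.

\bibitem{rk92} E. Rimon and D. E. Koditschek, ``Exact robot navigation using artificial potential functions,'' \emph{IEEE Trans. Robotics and Automation}, vol.~8, no.~5, 1992.

\bibitem{loizou} S. G. Loizou and E. D. Rimon, ``Correct-by-construction navigation functions with application to sensor based robot navigation,'' arXiv:2103.04445, 2021.

\bibitem{cowan} N. J. Cowan, ``Composing navigation functions on Cartesian products of manifolds with boundary,'' in \emph{Workshop on the Algorithmic Foundations of Robotics}, 2004.

\bibitem{conner} D. C. Conner, A. Rizzi, and H. Choset, ``Composition of local potential functions for global robot control and navigation,'' in \emph{IEEE/RSJ Int. Conf. Intelligent Robots and Systems}, 2003.

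\bibitem{bylard} A. Bylard, R. Bonalli, and M. Pavone, ``Composable geometric motion policies using multi-task pullback bundle dynamical systems,'' arXiv:2101.01297, 2021.

\bibitem{mengers} V. Mengers and O. Brock, ``Resolving conflicts where and when they arise: Reactive composition of multi-goal behavior,'' arXiv:2605.27314, 2026.

\bibitem{minsky} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.

\bibitem{seipp} J. Seipp, F. Pommerening, G. R\"oger, and M. Helmert, ``Correlation complexity of classical planning domains,'' in \emph{Int. Joint Conf. Artificial Intelligence}, 2016.

\bibitem{kod89} D. E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemporary Mathematics}, vol.~97, 1989.

\bibitem{milnor} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.

\bibitem{gg} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}. Springer, 1973.

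\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Computer and System Sciences}, vol.~65, no.~4, 2002.

\end{thebibliography}

\end{document}
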